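# Sharp Thresholds for Plug-in Regularized Estimation with Convex and Non-Convex Orthogonal Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a $k$-sparse vector in $\mathbb R^p$ from a Neyman-orthogonal loss whose nuisance function is known up to root mean squared error $g_n$. Let $\epsilon=\sqrt{\log p/n}$. Chernozhukov, Nekipelov, Semenova and Syrgkanis obtained the rate $\sqrt k(\epsilon+g_n^2)$ for convex losses, assuming $kg_n\to0$ and uniform convergence of the empirical Hessian. Their rate for non-convex losses is slower. We prove the convex rate for general smooth non-convex M-estimator losses, with no assumption on Hessian convergence, when $kg_n$ and $k\epsilon\log(2k)$ are small. No estimator can relax either condition, apart from the logarithm. The non-convex minimax rate is $\sqrt k(\epsilon+k\epsilon^2+g_n^2)$, up to logarithms, when $kg_n$ is below a constant. It jumps to $\sqrt k(\epsilon+k\epsilon^2+g_n)$ when $kg_n$ is above a constant. For convex losses neither threshold is present: the minimax rate is $\sqrt k(\epsilon+g_n^2)$ once $n\gtrsim k\log^2(2k)\log p$.

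## 1 Introduction

Consider a parameter defined by the extremum problem

$$\theta_0=\arg\min_{\theta\in\Theta}L_D(\theta,g_0),\qquad L_D(\theta,g)=\mathbb E_{w\sim D}\,\ell(w,\theta,g(w)).$$

The vector $\theta_0\in\mathbb R^p$ has at most $k$ non-zero entries, and $g_0$ is an unknown nuisance function. Substituting an estimate $\hat g$ for $g_0$ perturbs both the gradient of the loss at $\theta_0$ and its curvature. Neyman orthogonality makes the first perturbation second order, but gives no control of the second. This paper determines what the perturbation of the curvature costs, whether it comes from the first stage or from sampling.

**Two-stage Estimation.** Let $L_S$ be the average of $\ell$ over a sample $S$ of $n$ independent observations. Chernozhukov, Nekipelov, Semenova and Syrgkanis [5] analyze the following estimator for convex losses. For non-convex losses they use a localized version with a preliminary step.

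> **Algorithm 1** (Plug-in Regularized Estimator [5])
>
> 1. Fit $\hat g$ on data independent of $S$.
> 2. Return a minimizer $\hat\theta$ of $L_S(\theta,\hat g)+\lambda\|\theta\|_1$ over $\Theta$.

Write $\epsilon=\sqrt{\log p/n}$ and let $g_n$ be the first-stage error. For M-estimators, the main theorems of [5] give

$$\|\hat\theta-\theta_0\|_2\lesssim\begin{cases}\sqrt k\,(\epsilon+g_n^2)&\text{for convex losses,}\\ \sqrt k\,(\epsilon+k^2\tau_n^2+k^2g_n^2)&\text{for non-convex losses,}\end{cases}$$

provided $k(g_n+\tau_n)\to0$ [5, Corollary 7]. Here $\tau_n$ is an assumed rate of uniform convergence for the empirical Hessian. It is verified for single-index losses, with $\tau_n\asymp k\epsilon$ [5, Corollary 9].

**Example 1** (Heterogeneous Treatment Effects). *Let $x$ be a scalar treatment and $u$ a vector of controls. Put $h_0(u)=\mathbb E[x|u]$ and suppose that*

$$\mathbb E[y|x,u]=G(t_0),\qquad t_0=(x-h_0(u))\phi(u)'\theta_0+q_0(u).$$

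*With nuisance $(h,q,V)$ and $V_0=G'(t_0)^2$, the loss*

$$\ell=\frac1{2V}\Big(y-G\big((x-h)\phi(u)'\theta+q\big)\Big)^2\tag{1}$$

*is orthogonal [5, Remark 2]. It is convex for the identity link and non-convex for the logistic link.*

**Outline of Main Results.** Section 2 gives guarantees for regularized estimators. They require bounded Hessian entries but no single-index structure. The table compares them with the bounds of [5] at $\tau_n\asymp k\epsilon$.

| Loss | [5] | This paper |
|---|---|---|
| Non-convex | $\sqrt k(\epsilon+k^4\epsilon^2+k^2g_n^2)$, if $kg_n\ll1$ and $n\gg k^4\log p$ | $\sqrt k(\epsilon+g_n^2)$, if $kg_n\le c$ and $n\gtrsim k^2\log^2(2k)\log p$ |
| Convex | $\sqrt k(\epsilon+g_n^2)$, if $kg_n\ll1$ and $n\gg k^4\log p$ | $\sqrt k(\epsilon+g_n^2)$, if $kg_n^2\le c$ and $n\gtrsim k\log^2(2k)\log p$ |

The passage from $kg_n$ to $kg_n^2$ uses one more bounded derivative, and convexity on a slightly enlarged range of nuisance values.

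Section 3 gives the minimax rates. Up to logarithmic factors on the sampling terms, the rate over non-convex losses is

$$\sqrt{\frac{k\log p}n}+\frac{k^{3/2}\log p}{n}+\begin{cases}\sqrt k\,g_n^2&\text{if }kg_n\le c,\\ \sqrt k\,g_n&\text{if }kg_n\ge C.\end{cases}\tag{2}$$

Thus the worst-case benefit of orthogonality disappears when $kg_n$ crosses a constant. The middle term shows that $n\gtrsim k^2\log p$ is necessary for the oracle rate, even when $g_0$ is known. Over convex losses the minimax rate is $\sqrt k(\epsilon+g_n^2)$, with no condition linking $k$ and $g_n$.

**Literature Review.** Orthogonal estimation with sample splitting is developed for low-dimensional targets in [4]. The closest work to ours is [5], whose journal version [18] concerns single-index moment models. Foster and Syrgkanis [8] prove second-order bounds for general target classes. Their fast rates assume that population curvature survives the plug-in up to a higher-order remainder, which is the property at issue here. Our treatment of $\hat g$ as a black box in the lower bounds follows [2]; see [10] for recent results on scalar targets.

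Without a nuisance, the basic $\ell_1$ arguments are in [17, 14]. For non-convex losses, the required empirical process bounds are verified under index structure in [16, 3]. Decreasing penalties and shrinking search sets are established devices [24, 1]. For convex smooth losses without a nuisance, multistage stochastic mirror descent is already known to work with $n$ nearly linear in $k$ [13, 12]. Our convex theorem obtains this range for Algorithm 1 itself, with an estimated nuisance. We are not aware of earlier bounds giving either the middle term of (2) or its jump.

Several tools are borrowed. Random sparsification is due to Maurey [19] and was applied to smooth objectives in [23]. Lemma 2 adapts the margin argument of [22]; its counterparts for squared linear functions are the bounds of [21, 11]. Lemma 3 is a form of Glaeser's inequality [9]. The pairwise comparisons in Section 3 follow the idea of tournaments with undecided matches [15].

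## 2 Plug-in $\ell_1$ Regularized M-Estimation

Let $\Theta\subseteq\mathbb R^p$ be closed and convex. The loss $\ell(w,\theta,a)$ is defined for $w\in\mathcal W$, $\theta\in\mathbb R^p$ and nuisance values $a$ in a convex set $\Gamma\subseteq\mathbb R^d$. We write $|a|$ for the $\ell_1$ norm on $\mathbb R^d$. Nuisance functions belong to a convex class $\mathcal G$ of maps $\mathcal W\to\Gamma$. Suprema and selections are assumed measurable. In this section $c$ and $C$ denote positive universal constants.

**First-Stage Rate.** We condition on the first-stage data, so $\hat g\in\mathcal G$ is fixed.

**REGULARITY ASSUMPTION 1.** $\mathbb E|\hat g(w)-g_0(w)|^2\le g_n^2$.

**Orthogonality.** Let $\partial_v$ denote the derivative in $a$ along the direction $v$.

**ASSUMPTION 2.** *We have $\nabla_\theta L_D(\theta_0,g_0)=0$, and $\partial_r\nabla_\theta L_D(\theta_0,g_0+r(g-g_0))|_{r=0}=0$ for all $g\in\mathcal G$.*

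**REGULARITY ASSUMPTION 3.** *For $\theta\in\Theta$, the gradient $\nabla_\theta\ell$ is twice continuously differentiable in $a$. At $\theta=\theta_0$,*

$$\|\partial_v^j\nabla_\theta\ell(w,\theta,a)\|_\infty\le H\qquad\text{for all }w\in\mathcal W,\ a\in\Gamma,\ |v|\le1,\ j=0,1,2.\tag{3}$$

The case $j=1$ is needed only in Section 3. For $\delta\in(0,1/2)$ put $\epsilon_{n,\delta}=\sqrt{\log(2p/\delta)/n}$. Taylor's theorem gives the first bound below, and Hoeffding's inequality then gives the second with probability at least $1-\delta$:

$$\|\nabla_\theta L_D(\theta_0,\hat g)\|_\infty\le\tfrac12Hg_n^2,\qquad \|\nabla_\theta L_S(\theta_0,\hat g)\|_\infty\le2H(\epsilon_{n,\delta}+g_n^2).\tag{4}$$

**Smoothness and Curvature.** Call a differentiable function $f$ *$H$-smooth* if $\|\nabla f(x)-\nabla f(y)\|_\infty\le H\|x-y\|_1$. For a twice differentiable function, this says that the Hessian entries are bounded by $H$.

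**REGULARITY ASSUMPTION 4.** *For all $w,a,a'$:*

*(i) $\ell(w,\cdot,a)$ is $H$-smooth on $\mathbb R^p$;*

*(ii) $\ell(w,\cdot,a)-\ell(w,\cdot,a')$ is $H|a-a'|$-smooth on $\Theta$.*

**ASSUMPTION 5.** *For some $\gamma\in(0,H]$ and all $\theta\in\Theta$, $\langle\nabla_\theta L_D(\theta,g_0),\theta-\theta_0\rangle\ge\gamma\|\theta-\theta_0\|_2^2$.*

We put $K=kH/\gamma$. Integrating along a segment gives

$$L_D(\theta,g_0)-L_D(\theta_0,g_0)\ge\tfrac\gamma2\|\theta-\theta_0\|_2^2,\qquad\theta\in\Theta.\tag{5}$$

Assumption 4(ii) is the mixed derivative bound of [5, Corollary 7]. Assumption 4(i) takes the place of uniform Hessian convergence. The smooth single-index losses of [5, Assumption 9] satisfy it, once they are continued affinely in the index outside the range attained on $\Theta$.

**From Population to Empirical Curvature.** Over an $\ell_1$ ball, arbitrary Lipschitz functions can need a sample size linear in $p$ to converge uniformly [7]. The first lemma shows that partial derivatives of smooth functions do not, although they are only Lipschitz.

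**Lemma 1** (Uniform Convergence of Gradients). *Let $f(w,\cdot)$ be $H$-smooth on $\mathbb R^p$ for every $w$. Fix $R>0$ and an integer $J\ge1$. With probability at least $1-\delta$,*

$$\sup_{\|\nu\|_1\le R}\big\|(\mathbb E_S-\mathbb E)[\nabla f(w,\nu)-\nabla f(w,0)]\big\|_\infty\le CHR\,(J\epsilon_{n,\delta}+2^{-J}).$$

For non-negative functions, such as Bregman distances of convex losses, both sampling error and nuisance error enter through their squares.

**Lemma 2** (Non-Negative Smooth Functions). *Suppose also that $f\ge0$ and $f(w,0)=0$. With probability at least $1-\delta$, for all $\|\nu\|_1\le R$,*

$$\mathbb Ef(w,\nu)\le96\,\mathbb E_Sf(w,\nu)+CHR^2(J^2\epsilon_{n,\delta}^2+4^{-J}).$$

**Lemma 3** (Change of Nuisance). *Let $F:\Gamma\to[0,\infty)$ satisfy $\partial_v^2F\le b$ for $|v|\le1$. If $a$, $\hat a$ and $\hat a+\alpha(\hat a-a)$ lie in $\Gamma$, where $0<\alpha\le1$, then*

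$$F(a)\le\tfrac2\alpha F(\hat a)+b\,|a-\hat a|^2.$$

### 2.1 Local Optimization of a Non-Convex Loss

Call $\tilde\theta$ *$\lambda$-stationary* on a convex set $\mathcal T\ni\tilde\theta$ if

$$\langle\nabla_\theta L_S(\tilde\theta,\hat g),\tilde\theta-\theta\rangle\le\lambda(\|\theta\|_1-\|\tilde\theta\|_1)\qquad\text{for all }\theta\in\mathcal T.$$

Every local minimum of the penalized loss on $\mathcal T$ has this property. All rounds of the next algorithm use the same sample and the same $\hat g$.

> **Algorithm 2** (Plug-in Regularized Estimator with Shrinking Search Sets)
>
> Input: $\lambda$, $k$, $\gamma$ and a number of rounds $T$.
>
> 1. Set $\theta^{(0)}=0$.
> 2. For $t=1,\dots,T$, set $\lambda_t=2^{T-t}\lambda$ and $R_t=12k\lambda_t/\gamma$. Let $\theta^{(t)}$ be any $\lambda_t$-stationary point on $\mathcal T_t=\{\theta\in\Theta:\|\theta-\theta^{(t-1)}\|_1\le R_t\}$.
> 3. Return $\hat\theta=\theta^{(T)}$.

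**Theorem 4** (Convergence Rate for Non-Convex Losses). *Let Assumptions 1–5 hold, and suppose that*

$$K\big(g_n+\epsilon_{n,\delta}\log(2K)\big)\le c.$$

*Take $\lambda\ge8H(\epsilon_{n,\delta}+g_n^2)$, and take $T$ large enough that $R_1\ge\|\theta_0\|_1$. With probability at least $1-(T+1)\delta$, every output of Algorithm 2 satisfies*

$$\|\hat\theta-\theta_0\|_2\le\frac{3\sqrt k}{2\gamma}\lambda,\qquad\|\hat\theta-\theta_0\|_1\le\frac{6k}\gamma\lambda.$$

The number of rounds is logarithmic in the initial radius, and that radius does not enter the error bound.

### 2.2 Global Convergence Under Convexity

**ASSUMPTION 6** (Convexity). *(i) The loss $\ell(w,\cdot,a)$ is convex on $\mathbb R^p$ for all $w$ and all $a\in\Gamma$. (ii) For some $\alpha\in(0,1]$, the function $\hat g+\alpha(\hat g-g_0)$ takes values in $\Gamma$.*

Part (ii) holds when $\hat g$ and $g_0$ take values in a fixed compact subset of the interior of $\Gamma$.

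**Theorem 5** (Convergence Rate for Convex Losses). *Let Assumptions 1–3, 4(i), 5 and 6 hold. Suppose that, for some $M\ge0$,*

$$\|\partial_v^2\nabla_\theta\ell(w,\theta,a)\|_\infty\le H+M\|\theta-\theta_0\|_1\qquad\text{for all }w,\ a,\ |v|\le1,\ \theta\in\Theta,\tag{6}$$

*and that*

$$kMg_n^2\le c\gamma,\qquad (K/\alpha)\,\epsilon_{n,\delta}^2\log^2(2K/\alpha)\le c.$$

*Take $\lambda\ge4H(\epsilon_{n,\delta}+g_n^2)$. With probability at least $1-2\delta$, every output of Algorithm 1 satisfies*

$$\|\hat\theta-\theta_0\|_2\le\frac{C\sqrt k}{\alpha\gamma}\lambda,\qquad\|\hat\theta-\theta_0\|_1\le\frac{Ck}{\alpha\gamma}\lambda.$$

*If Assumption 4(ii) holds and $Kg_n\le c$, the statement holds with $\alpha=1$, without Assumption 6(ii) or the conditions involving $M$.*

### 2.3 Illustrative Example: Heterogeneous Treatment Effects

In Example 1, suppose that $|x|$, $|y|$, $|q_0|$, $\|\phi\|_\infty$ and $|\phi'\theta_0|$ are at most $U$. Suppose also that $\mathbb E[(x-h_0)^2\phi\phi']\succeq\gamma_0I$. Let $\Theta=\{\theta:\sup_u|\phi(u)'\theta|\le U\}$, and clip $\hat h$ and $\hat q$ to $[-U,U]$.

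**Identity link.** Take $V=1$ and $\Gamma=[-3U,3U]^2$, so that $\alpha=1$. The gradient of (1) is a quadratic polynomial in $(h,q)$ whose coefficients are bounded on $\Theta$. Hence $M=0$, and Theorem 5 places no restriction on $g_n$. For unconstrained minimization one can take $M=2U^2$.

**Logistic link.** Clip $\hat V$ to a compact interval of $(0,\infty)$ containing the range of $V_0$. The link and its derivatives are bounded, so Assumptions 3 and 4 hold. If $t$ is the index at $(\theta,g_0)$, then

$$\langle\nabla_\theta L_D(\theta,g_0),\theta-\theta_0\rangle=\mathbb E\big[(G(t)-G(t_0))(t-t_0)G'(t)/V_0\big]\ge c_U\gamma_0\|\theta-\theta_0\|_2^2,$$

where $c_U>0$ depends only on $U$. Thus Theorem 4 applies, although the population Hessian need not be positive definite on $\Theta$.

## 3 Minimax Rates

Rescale the loss so that $\gamma=1$ and $K=kH$. Fix $H\ge4$, $d$ and $\alpha$, and let $\Gamma=[-1,1]^d$. Constants may now depend on $H$, $d$ and $\alpha$. Assume $n,p\ge3$, and recall that $\epsilon=\sqrt{\log p/n}$.

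A *problem* is a tuple $(\mathcal W,\Theta,\mathcal G,\ell,\hat g)$, known to the statistician, for which both parts of Assumption 4 hold on $\mathbb R^p$. An *instance* of it is a triple $(D,g_0,\theta_0)$ with $\|\theta_0\|_0\le k$ that satisfies Assumptions 1–3 and 5.

Let $\mathfrak R$ be the infimum of the numbers $r$ such that every problem has an estimator with

$$\Pr(\|\hat\theta-\theta_0\|_2>r)\le1/4\qquad\text{in every instance.}$$

Define $\mathfrak R_{\rm cvx}$ in the same way, with Assumption 6 added.

### 3.1 Estimation Beyond the Thresholds

Call $\theta\in\Theta$ *admissible* if it is $k$-sparse and satisfies (3). The set $\mathcal A$ of admissible points is known and contains $\theta_0$. For a convex loss, we show that every admissible point with a small empirical gradient is accurate. For a non-convex loss, we first thin out $\mathcal A$ by comparing loss values.

Let $\Gamma_n$ be a $1/n$-net of $\Gamma$ with at most $(Cn)^d$ points. For each $w$, let $\mathcal H_w$ consist of the following functions of $\theta$:

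$$\ell(w,\theta,\hat g(w)),\qquad\frac{\ell(w,\theta,a)-\ell(w,\theta,\hat g(w))}{|a-\hat g(w)|}\quad\text{for }a\in\Gamma_n\setminus\{\hat g(w)\}.$$

Each is $H$-smooth, and its gradient at any admissible point is bounded by $H$ in sup norm.

> **Algorithm 3** (Screened Plug-in Estimator)
>
> 1. Split $S$ into halves $S_1,S_2$. Put $m=\lceil C_0(1+k^2\epsilon^2\log^2n+kg_n)\rceil$ and
> $$\rho(\theta,\theta')^2=\mathbb E_{S_1}\max_{f\in\mathcal H_w}(f(\theta)-f(\theta'))^2.$$
> 2. Call $\theta,\theta'\in\mathcal A$ *comparable* if $\|\theta-\theta'\|_1\ge\sqrt m$ and $\rho(\theta,\theta')\le\|\theta-\theta'\|_1^2/m$.
> 3. Let $\mathcal L$ be the set of $\theta\in\mathcal A$ such that $L_{S_1}(\theta,\hat g)<L_{S_1}(\theta',\hat g)$ for every $\theta'$ comparable to $\theta$.
> 4. Return any $\hat\theta\in\mathcal L$ with $\|\nabla_\theta L_{S_2}(\hat\theta,\hat g)\|_\infty\le C_0(\epsilon+g_n^2)$. If there is none, return $0$.

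Here $C_0$ is a sufficiently large constant.

**Theorem 6** (Upper Bounds).

*(a) If $k\epsilon^2\log^2(2k)\le c$, then $\mathfrak R_{\rm cvx}\le C\sqrt k(\epsilon+g_n^2)$ for every $g_n$.*

*(b) If $kg_n^2\le1$ and $k^{3/2}\epsilon^2\log n\le c$, then Algorithm 3 gives*

$$\mathfrak R\le C\sqrt k\,\big((\epsilon+k\epsilon^2)\log^4n+g_n\big).$$

*If also $Kg_n\le1/4$, the last term $g_n$ can be replaced by $g_n^2$.*

### 3.2 Lower Bounds

**Theorem 7** (Lower Bounds). *Suppose that $p\ge\max\{k^2,C\}$, $\epsilon\le1$ and $g_n\le1/3$.*

*(a) We have $\mathfrak R\ge\mathfrak R_{\rm cvx}\ge c\sqrt k(\epsilon+g_n^2)$.*

*(b) If $Kg_n\ge4$, then $\mathfrak R\ge\sqrt k\,g_n/2$.*

*(c) If $k^{3/2}\epsilon^2\le1$, then $\mathfrak R\ge c\,k^{3/2}\epsilon^2$, even when $g_n=0$.*

In their common range, Theorems 6 and 7 determine $\mathfrak R_{\rm cvx}$ up to a constant. They also give (2) up to a factor $\log^4n$, outside the window $1/4<Kg_n<4$. The two conditions in Theorem 6(b) say, up to a logarithm, that the rate (2) is bounded by a constant.

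The nuisance in the lower bounds is an ordinary regression function. In part (b) the gradient at $\theta_0$ has mean zero for every nuisance function, so orthogonality of higher order would not remove the jump.

These rates are worst cases over losses, and a particular model may allow faster estimation. The estimators in Theorem 6 are not claimed to be computationally efficient.

## A Omitted Proofs for Section 2

Write $P$ and $P_n$ for population and sample averages over $w$. Let $\|\cdot\|_Q$ be the $L^2$ norm of the random measure $Q=(P+P_n)/2$.

### A.1 Sparsification and Chaining

Let $\mathcal N_m(R)$ be the set of averages of $m$ points from $\{\pm Re_1,\dots,\pm Re_p\}$. It has at most $(2p)^m$ elements. Given $\|\nu\|_1\le R$, take independent and identically distributed $Y_1,\dots,Y_m$ on these $2p$ points, with mean $\nu$. Their average $X_m$ lies in $\mathcal N_m(R)$. Expectations and $L^q$ norms in the next lemma refer to these auxiliary variables.

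**Lemma 8.** *Let $f$ be $H$-smooth on $\mathbb R^p$ and let $q\ge2$.*

*(a) $|\mathbb Ef(X_m)-f(\nu)|\le2HR^2/m$.*

*(b) $\|\partial_if(X_m)-\partial_if(\nu)\|_{L^q}\le CHR\sqrt{q/m}$ for each coordinate $i$.*

*(c) If $\|\nabla f(\nu)\|_\infty\le H$, then $\|f(X_m)-f(\nu)\|_{L^q}\le CH(R\sqrt{q/m}+qR^2/m)$.*

*Proof.* Put $U_j=\nu+m^{-1}\sum_{l\le j}(Y_l-\nu)$, so that $U_0=\nu$ and $U_m=X_m$. Each increment has $\ell_1$ norm at most $2R/m$. By smoothness,

$$f(U_j)-f(\nu)=\sum_{l\le j}d_l+r_j,\qquad d_l=\tfrac1m\langle\nabla f(U_{l-1}),Y_l-\nu\rangle,\qquad|r_j|\le\frac{2HR^2}m.$$

The $d_l$ are martingale differences. This proves (a), with any $U_j$ in place of $X_m$.

For $s>0$, the quotient $(f(x+se_i)-f(x))/s$ is within $Hs/2$ of $\partial_if(x)$. Applying (a) to $f$ and to $f(\cdot+se_i)$ gives

$$|\mathbb E\partial_if(U_j)-\partial_if(\nu)|\le Hs+\frac{4HR^2}{ms}.$$

At $s=2R/\sqrt m$ this equals $4HR/\sqrt m$. Changing one $Y_l$ changes $\partial_if(U_j)$ by at most $2HR/m$. Integrating McDiarmid's tail bound shows that its centered $L^q$ norm is at most $CHR\sqrt{q/m}$. This proves (b), again for every $U_j$.

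For (c), condition on $Y_l$, which is independent of $U_{l-1}$. Minkowski's inequality and (b) give

$$\|d_l\|_{L^q}\le\frac{2R}m\max_i\|\partial_if(U_{l-1})\|_{L^q}\le\frac{2R}m\Big(H+CHR\sqrt{q/m}\Big).$$

Martingale differences satisfy $\|\sum_ld_l\|_{L^q}^2\le(q-1)\sum_l\|d_l\|_{L^q}^2$ for $q\ge2$ [20]. The claim follows. □

When $f$ depends on $w$, the bounds hold for each $w$. By Fubini's theorem, some point of $\mathcal N_m(R)$ then attains the $q=2$ bound in (b), or in (c), in the norm $\|\cdot\|_Q$. This point may depend on the sample, on $\nu$ and on $i$.

We use two deviation bounds for a fixed bounded function $h$ and fixed $r,t>0$:

$$\Pr\Big(\|h\|_Q\le r\ \text{ and }\ |(P_n-P)h|>2r\sqrt{t/n}\Big)\le2e^{-t},\tag{7}$$

$$\Pr\big(Ph>2P_nh+2bt/n\big)\le e^{-t}\qquad\text{if }0\le h\le b.\tag{8}$$

For (7), which is of the type in [6], use $e^{x-x^2/2}\le1+x+x^2/2$. This gives

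$$\mathbb E\exp\big(\pm n\eta(P_n-P)h-n\eta^2\|h\|_Q^2\big)\le1.$$

Apply Markov's inequality with $\eta=\sqrt{t/n}/r$. For (8), use $e^{-x}\le1-x/2$ on $[0,1]$ to get $\mathbb Ee^{-nP_nh/b}\le e^{-nPh/(2b)}$, and apply Markov's inequality again.

**Lemma 9.** *Fix $r>0$, $J\ge1$ and $\mathcal E\ge\log(2/\delta)$. Let $\mathcal F_0,\dots,\mathcal F_J$ be non-random sets of bounded functions with $\log|\mathcal F_j|\le4^j\mathcal E$. With probability at least $1-\delta$, whenever $h$ and $h_j\in\mathcal F_j$ satisfy $\|h-h_j\|_Q\le2^{-j}r$ for all $0\le j\le J$,*

$$|(P_n-P)(h-h_0)|\le Cr\big(J\sqrt{\mathcal E/n}+2^{-J}\big).$$

*Proof.* The difference $h_j-h_{j-1}$ has $Q$-norm at most $3\cdot2^{-j}r$ and ranges over at most $\exp(2\cdot4^j\mathcal E)$ functions. Apply (7) to each of them with $t=3\cdot4^j\mathcal E$. The total failure probability is at most $\sum_{j\ge1}2e^{-4^j\mathcal E}\le\delta$. Each of the $J$ differences then contributes at most $Cr\sqrt{\mathcal E/n}$. Finally, $|(P_n-P)(h-h_J)|\le2\|h-h_J\|_Q$. □

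### A.2 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $\mathcal F_0=\{0\}$. For $j\ge1$, let $\mathcal F_j$ consist of the functions $\partial_if(\cdot,x)-\partial_if(\cdot,0)$ with $i\le p$ and $x\in\mathcal N_{C4^j}(R)$, where $C$ is a large integer. The function $h=\partial_if(\cdot,\nu)-\partial_if(\cdot,0)$ is bounded by $HR$. By Lemma 8(b), it is within $2^{-j}HR$ of $\mathcal F_j$ in $Q$-norm. Apply Lemma 9 with $r=HR$ and $\mathcal E$ a constant multiple of $\log(2p/\delta)$. □

*Proof of Lemma 2.* By scaling, take $H=R=1$. Smoothness and non-negativity give

$$0\le f\big(x-\partial_if(x)e_i\big)\le f(x)-\tfrac12(\partial_if(x))^2.$$

Hence $u=\sqrt f$ is $1$-Lipschitz in $\ell_1$, and $u\le1$ on the unit ball.

Fix $w$. Changing one $Y_l$ changes $u(w,X_m)$ by at most $2/m$, so its variance is at most $1/m$. Together with Lemma 8(a), this gives $|(\mathbb Eu(w,X_m))^2-u(w,\nu)^2|\le3/m$. Therefore $|\mathbb Eu(w,X_m)-u(w,\nu)|\le\sqrt{3/m}$.

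For $1\le j\le J$ put $t_j=2^{-j}$ and $m_j=64J4^j$. McDiarmid's inequality yields

$$\Pr\nolimits_Y\big(|u(w,X_{m_j})-u(w,\nu)|>t_j\big)\le2e^{-8J}\le4^{-J}.\tag{9}$$

By (8) and a union bound, with probability at least $1-\delta$, for all $j\le J$ and $x\in\mathcal N_{m_j}(1)$,

$$P\{u(w,x)>2t_j\}\le2P_n\{u(w,x)>2t_j\}+4m_j\epsilon_{n,\delta}^2.$$

Substitute $x=X_{m_j}$, average over the $Y_l$, and use (9) on both sides. For every $\nu$ in the unit ball,

$$P\{u(w,\nu)>3t_j\}\le2P_n\{u(w,\nu)>t_j\}+3\cdot4^{-J}+4m_j\epsilon_{n,\delta}^2.\tag{10}$$

Every number $u\in[0,1]$ satisfies

$$u^2\le36\sum_{j=1}^Jt_j^2\mathbf 1\{u>3t_j\}+9\cdot4^{-J},\qquad\sum_{j=1}^Jt_j^2\mathbf 1\{u>t_j\}\le\tfrac43u^2.$$

Multiply (10) by $36t_j^2$ and sum over $j$. Since $\sum_jt_j^2m_j=64J^2$, the lemma follows. □

*Proof of Lemma 3.* Put $\varphi(s)=F(\hat a+s(a-\hat a))$ for $s\in[-\alpha,1]$, and $\beta=b|a-\hat a|^2$. Then $0\le\varphi(s)\le\varphi(0)+s\varphi'(0)+\beta s^2/2$. Taking $s=-\alpha$ gives $\varphi'(0)\le\varphi(0)/\alpha+\beta\alpha/2$. Taking $s=1$ completes the proof. □

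### A.3 Proof of Main Theorem for Non-Convex Losses

Let $I$ be the support of $\theta_0$. For any $\nu$,

$$\|\theta_0\|_1-\|\theta_0+\nu\|_1\le\|\nu_I\|_1-\|\nu_{I^c}\|_1.\tag{11}$$

Work on the event where (4) holds and Lemma 1 holds for $f(w,\nu)=\ell(w,\theta_0+\nu,\hat g(w))$ at the deterministic radii $2R_1,\dots,2R_T$. This event has probability at least $1-(T+1)\delta$.

We show by induction that $\theta_0\in\mathcal T_t$. This holds for $t=1$ by the choice of $T$. Suppose it holds for $t$, and put $\nu=\theta^{(t)}-\theta_0$, so that $\|\nu\|_1\le2R_t$. Assumptions 1, 2, 4(ii) and 5 give

$$\langle\nabla_\theta L_D(\theta^{(t)},\hat g)-\nabla_\theta L_D(\theta_0,\hat g),\nu\rangle\ge\gamma\|\nu\|_2^2-Hg_n\|\nu\|_1^2.$$

By Lemma 1 and the identity $HR_t=12K\lambda_t$,

$$\langle\nabla_\theta L_S(\theta^{(t)},\hat g)-\nabla_\theta L_S(\theta_0,\hat g),\nu\rangle\ge\gamma\|\nu\|_2^2-CK(g_n+J\epsilon_{n,\delta}+2^{-J})\lambda_t\|\nu\|_1.$$

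Take $J=\lceil\log_2(C'K)\rceil$ with $C'$ large, and then take $c$ small. The subtracted term is then at most $\lambda_t\|\nu\|_1/4$. By (4), also $\|\nabla_\theta L_S(\theta_0,\hat g)\|_\infty\le\lambda_t/4$. Stationarity, tested at $\theta_0\in\mathcal T_t$, and (11) now give

$$\gamma\|\nu\|_2^2\le\tfrac32\lambda_t\|\nu_I\|_1-\tfrac12\lambda_t\|\nu_{I^c}\|_1.$$

Hence $\|\nu\|_2\le3\sqrt k\lambda_t/(2\gamma)$ and $\|\nu\|_1\le4\|\nu_I\|_1\le6k\lambda_t/\gamma=R_t/2$. For $t<T$ this gives $\theta_0\in\mathcal T_{t+1}$. For $t=T$ it gives Theorem 4. □

### A.4 Proof of Main Theorem for Convex Losses

Define the Bregman distance

$$\Delta(w,\nu,a)=\ell(w,\theta_0+\nu,a)-\ell(w,\theta_0,a)-\langle\nabla_\theta\ell(w,\theta_0,a),\nu\rangle.$$

It is non-negative, $H$-smooth in $\nu$, and zero at $\nu=0$. Write $\Delta(\nu,g)$ for the function $w\mapsto\Delta(w,\nu,g(w))$.

Define $R$ by $289\lambda/\alpha=\gamma R/(128k)$. Apply Lemma 2 with $J=\lceil\log_2(C'K/\alpha)\rceil$. For $C'$ large and $c$ small, with probability at least $1-2\delta$ we have both (4) and

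$$P\Delta(\nu,\hat g)\le96P_n\Delta(\nu,\hat g)+\frac{\alpha\gamma R^2}{512k}\qquad\text{for all }\|\nu\|_1\le R.\tag{12}$$

Let $\mathcal C$ be the set of $\nu\in\Theta-\theta_0$ for which the penalized loss at $\theta_0+\nu$ is at most its value at $\theta_0$. This set is convex and contains $0$ and $\hat\theta-\theta_0$. For $\nu\in\mathcal C$, (4) and (11) give

$$0\le P_n\Delta(\nu,\hat g)\le\tfrac32\lambda\|\nu_I\|_1-\tfrac12\lambda\|\nu_{I^c}\|_1.\tag{13}$$

In particular, $\|\nu\|_1^2\le16k\|\nu\|_2^2$.

Now let $\nu\in\mathcal C$ with $\|\nu\|_1\le R$. We have

$$\Delta(w,\nu,a)=\int_0^1\langle\nabla_\theta\ell(w,\theta_0+s\nu,a)-\nabla_\theta\ell(w,\theta_0,a),\nu\rangle\,ds,$$

so (6) gives $\partial_v^2\Delta\le2HR+MR^2/2$ for $|v|\le1$. By (5) and Lemma 3,

$$\tfrac\gamma2\|\nu\|_2^2\le P\Delta(\nu,g_0)\le\tfrac2\alpha P\Delta(\nu,\hat g)+(2HR+MR^2/2)g_n^2.\tag{14}$$

Insert (12) and (13), and use $2Hg_n^2\le\lambda$ and $kMg_n^2\le\gamma/128$. This gives

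$$\frac\gamma2\|\nu\|_2^2\le\frac{289\lambda R}\alpha+\frac{\gamma R^2}{128k}=\frac{\gamma R^2}{64k}.\tag{15}$$

If $\|\nu\|_1=R$, the left side is at least $\gamma R^2/(32k)$, which is impossible. By convexity, $\mathcal C$ lies inside the open $\ell_1$ ball of radius $R$. This is the $\ell_1$ bound, and (15) is the $\ell_2$ bound.

For the last sentence of Theorem 5, replace the second inequality of (14) by

$$P\Delta(\nu,g_0)\le P\Delta(\nu,\hat g)+Hg_nR^2/2,$$

which follows from Assumption 4(ii). When $Kg_n\le1/128$, (15) holds as before. □

## B Omitted Proofs for Section 3

For $\theta\in\mathcal A$, the vector $\nu=\theta-\theta_0$ satisfies $\|\nu\|_1^2\le2k\|\nu\|_2^2$. In B.1 and B.2, each use of (4), Markov's inequality or a uniform deviation bound is given failure probability $1/100$. The total is below $1/4$.

### B.1 Proof of Theorem 6(a)

Let $\hat\theta$ be any admissible point whose empirical gradient obeys the second bound in (4). On the event (4), $\theta_0$ is such a point. Put $\nu=\hat\theta-\theta_0$ and

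$$F(w,a)=\langle\nabla_\theta\ell(w,\hat\theta,a)-\nabla_\theta\ell(w,\theta_0,a),\nu\rangle.$$

Convexity gives $F(w,a)\ge\Delta(w,\nu,a)\ge0$. Both points are admissible, so $\partial_v^2F\le2H\|\nu\|_1$ for $|v|\le1$. Both have small empirical gradients, so $P_nF(w,\hat g(w))\le C(\epsilon+g_n^2)\|\nu\|_1$. Markov's inequality gives $P_n|\hat g-g_0|^2\le100g_n^2$. By Lemma 3,

$$P_n\Delta(\nu,g_0)\le P_nF(w,g_0(w))\le\eta\|\nu\|_1,\qquad\eta=C(\epsilon+g_n^2).$$

By convexity, $P_n\Delta(s\nu,g_0)\le\eta\|s\nu\|_1$ for every $s\in[0,1]$.

Define $R$ by $96\eta=R/(16k)$. Apply Lemma 2 at this radius to $\Delta(\cdot,g_0)$, with $J$ a large multiple of $\log(2k)$. For $c$ small, its remainder is at most $R^2/(16k)$. By (5), whenever $\|s\nu\|_1\le R$,

$$\frac{\|s\nu\|_1^2}{4k}\le\frac12\|s\nu\|_2^2\le96\eta R+\frac{R^2}{16k}=\frac{R^2}{8k}.$$

This excludes $\|s\nu\|_1=R$, so $\|\nu\|_1<R$. Taking $s=1$ gives $\|\nu\|_2\le R/(2\sqrt k)\le C\sqrt k\,\eta$. □

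### B.2 Proof of Theorem 6(b)

Halving the sample affects only constants. For admissible $\theta$, Assumption 5 and (3) give $\|\nu\|_2^2\le H\|\nu\|_1$, and hence $\|\nu\|_1\le2K$. Put $s_*=\lceil\log_2(2K)\rceil$. Since $k\le\min\{n,p\}$, we have $s_*\le C\min\{\log n,\log p\}$. We use Lemma 9 with $J=\lceil\log_2n\rceil$.

**Step 1: $\theta_0$ belongs to $\mathcal L$.** In this step $P_n$ refers to $S_1$, and the constants $C$ do not depend on $C_0$. Let $\bar g(w)$ be a point of $\Gamma_n$ nearest to $g_0(w)$. By Markov's inequality, $(P_n|\bar g-\hat g|^2)^{1/2}\le C(g_n+1/n)$.

Let $\theta$ be comparable to $\theta_0$. Then $R/2\le\|\nu\|_1\le R$ for some $R=2^s\sqrt m$ with $1\le s\le s_*$. The deviation bounds below are taken simultaneously over these $s_*$ radii. Put

$$h(w)=\ell(w,\theta,\bar g(w))-\ell(w,\theta_0,\bar g(w)),$$

and define $\hat h$ in the same way with $\hat g$. Since $\rho(\theta,\theta_0)\le R^2/m$, the definition of $\mathcal H_w$ and the Cauchy–Schwarz inequality give

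$$(P_nh^2)^{1/2}\le\frac{CR^2}m,\qquad|P_n(h-\hat h)|\le\frac{CR^2}m\Big(g_n+\frac1n\Big).\tag{16}$$

By (3) and Assumption 4(ii), the map $a\mapsto\ell(w,\theta,a)-\ell(w,\theta_0,a)$ is Lipschitz with constant $HR+HR^2/2\le2HR^2$. Together with (5), this gives

$$Ph\ge\frac{R^2}{16k}-\frac{2HR^2}n.\tag{17}$$

Let $\mathcal F_j$ consist of the functions $\ell(w,\theta_0+x,\bar g(w))-\ell(w,\theta_0,\bar g(w))$ with $x\in\mathcal N_{4^jm}(R)$. Since $\theta$ is admissible, Lemma 8(c) provides $h_j\in\mathcal F_j$ with

$$\|h-h_j\|_Q\le C\Big(\frac R{2^j\sqrt m}+\frac{R^2}{4^jm}\Big)\le C2^{-j}\frac{R^2}m,$$

where we used $R\ge\sqrt m$. Lemma 9 with $\mathcal E=Cm\log p$ gives

$$|(P_n-P)(h-h_0)|\le CR^2\,\frac{\epsilon\log n}{\sqrt m}.\tag{18}$$

It remains to treat $h_0$. By (16), $(P_nh_0^2)^{1/2}\le CR^2/m$. All members of $\mathcal F_0$ are bounded by $2HR^2$. Applying (8) to their squares, with $t=Cm\log p$, gives $\|h_0\|_Q\le CR^2(1/m+\sqrt m\,\epsilon)$. Applying (7) to all members of $\mathcal F_0$, with this deterministic radius, gives

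$$|(P_n-P)h_0|\le CR^2\big(\epsilon/\sqrt m+m\epsilon^2\big).\tag{19}$$

Combine (16)–(19) and use $1/n\le m\epsilon^2$:

$$L_{S_1}(\theta,\hat g)-L_{S_1}(\theta_0,\hat g)=P_n\hat h\ge R^2\Big[\frac1{16k}-C\Big(\frac{\epsilon\log n}{\sqrt m}+\frac{g_n}m+m\epsilon^2\Big)\Big].$$

The first two error terms sum to at most $(C_0^{-1/2}+C_0^{-1})/k$. For the third, the hypotheses give

$$km\epsilon^2\le2C_0\big(k\epsilon^2+k^3\epsilon^4\log^2n+k^2g_n\epsilon^2\big)\le6C_0c.$$

Choose $C_0$ large and then $c$ small. The bracket is then positive, so $\theta_0\in\mathcal L$.

**Step 2: $\mathcal L$ has a small cover.** This step holds for every sample $S_1$. Fix $R\ge\sqrt m$ and an $\ell_1$ ball of radius $2R$ with center $\theta_*$. Choose $q\ge2$ with $q\le C\log n$ and $|\mathcal H_w|\le e^q$ for all $w$.

For an admissible $\theta$ in the ball, sparsify $\theta-\theta_*$ with $m'=\lceil C_1qm\rceil$ draws. Bounding a maximum by an $\ell_q$ sum and applying Lemma 8(c), we get for each $w$

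$$\Big(\mathbb E\max_{f\in\mathcal H_w}\big(f(\theta_*+X_{m'})-f(\theta)\big)^2\Big)^{1/2}\le C\Big(R\sqrt{\frac q{m'}}+\frac{qR^2}{m'}\Big)\le\frac{R^2}{2m},$$

provided $C_1$ is large. Averaging over $S_1$ shows that $\theta$ is within $\rho$-distance $R^2/(2m)$ of some point of $\theta_*+\mathcal N_{m'}(2R)$.

Two points of $\mathcal L$ are never comparable, since each would have strictly smaller loss than the other. Thus two points of $\mathcal L$ at $\ell_1$ distance greater than $R$ have $\rho$-distance greater than $R^2/m$. They cannot share an approximating point.

A maximal $R$-separated subset of $\mathcal L$ in the ball therefore has at most $(2p)^{m'}$ elements. The balls of radius $R$ around these elements cover that part of $\mathcal L$. Start from the ball of radius $2^{s_*}\sqrt m$ around $\theta_0$ and iterate $s_*$ times. We find that $\mathcal L$ is covered by at most

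$$(2p)^{s_*m'}\le\exp(Cm\log^2n\,\log p)$$

$\ell_1$ balls of radius $\sqrt m$ with centers in $\mathcal L$.

**Step 3: gradients concentrate on $\mathcal L$.** Condition on $S_1$, and let $P_n$ refer to $S_2$. Put $\mathcal F_0=\{0\}$. For $j\ge1$, let $\mathcal F_j$ consist of the functions $\partial_i\ell(w,\theta_*+x,\hat g(w))$, where $i\le p$, $\theta_*$ is a center from Step 2, and $x\in\mathcal N_{C4^jm}(\sqrt m)$.

For $\theta\in\mathcal L$, the function $\partial_i\ell(w,\theta,\hat g(w))$ is bounded by $H$. By Lemma 8(b), it is within $2^{-j}H$ of $\mathcal F_j$ in $Q$-norm. Lemma 9, with $r=H$ and $\mathcal E=Cm\log^2n\,\log p$, gives

$$\sup_{\theta\in\mathcal L}\|\nabla_\theta L_{S_2}(\theta,\hat g)-\nabla_\theta L_D(\theta,\hat g)\|_\infty\le C\sqrt m\,\epsilon\log^2n.$$

**Step 4: conclusion.** By Step 1 and (4), $\theta_0$ qualifies in the last line of Algorithm 3. By Step 3, every output satisfies $\|\nabla_\theta L_D(\hat\theta,\hat g)\|_\infty\le\eta$, where

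$$\eta=C\big(\epsilon\log^2n+k\epsilon^2\log^3n+\sqrt{kg_n}\,\epsilon\log^2n+g_n^2\big).$$

Put $\nu=\hat\theta-\theta_0$. Admissibility gives $\|\nabla_\theta L_D(\hat\theta,g_0)\|_\infty\le\eta+Hg_n$. Assumption 5 then gives $\|\nu\|_2\le\sqrt{2k}(\eta+Hg_n)$. Since $\sqrt{kg_n}\,\epsilon\log^2n\le g_n+k\epsilon^2\log^4n$, the first bound follows.

Now suppose that $Kg_n\le1/4$. Assumptions 4(ii) and 5, with the first bound in (4), give

$$\|\nu\|_2^2\le(\eta+Hg_n^2)\|\nu\|_1+Hg_n\|\nu\|_1^2\le\sqrt{2k}(\eta+Hg_n^2)\|\nu\|_2+\tfrac12\|\nu\|_2^2.$$

As $kg_n\le1$, the second bound follows. □

### B.3 Proof of Theorem 7(a) and (b)

All lower bounds use $\Theta=\mathbb R^p$, $\hat g\equiv0$ and at most one nuisance coordinate.

**A packing.** Let $1\le m\le k$ and $N=\lfloor p/k\rfloor$. For large $p$ we have $N\ge p^{1/3}\ge16$. A word in $\{1,\dots,N\}^m$ agrees in more than $m/2$ positions with at most $2^mN^{m/2}$ words. Greedy selection gives at least $(\sqrt N/2)^m\ge N^{m/4}$ words, any two of which agree in at most $m/2$ positions.

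Their normalized indicator vectors form a set $V\subset\mathbb R^{mN}$ of unit vectors. Each has $m$ non-zero entries, all equal to $m^{-1/2}$, and

$$\langle u,\tilde u\rangle\le\tfrac12\quad\text{for distinct }u,\tilde u\in V,\qquad\log|V|\ge\tfrac m{12}\log p.$$

In particular, $\|u-\tilde u\|_2\ge1$. Suppose that distributions $D_u$ satisfy

$$\mathrm{KL}(D_u\,\|\,D_*)\le m\epsilon^2/50\tag{20}$$

for a common $D_*$. By Fano's inequality, any rule for recovering $u$ from $n$ observations errs with probability at least $3/4-\log2/\log|V|\ge1/2$ for some $u$.

**The term $\sqrt k\,\epsilon$.** Take $m=k$ and $\ell=\frac12\|\theta-w\|_2^2$ with $w\in\{\pm1\}^p$. Under $D_u$, let the coordinates be independent with mean vector $\theta_0=\sqrt k\,\epsilon\,u/10$, padded with zeros. All assumptions hold. The divergence from the uniform law is at most $\|\theta_0\|_2^2=k\epsilon^2/100$, so (20) holds. Hence $\mathfrak R_{\rm cvx}\ge\sqrt k\,\epsilon/20$.

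**Hidden signs.** For the nuisance terms, let $z$ be uniform on $10n^2$ points, and let $\mathcal G$ consist of functions of $z$. Draw independent uniform signs $s(z)$. With probability at least $19/20$, the sampled values of $z$ are distinct.

In each construction below there are two hypotheses. Under either one, the other observed variables are uniform once $s(z)$ is averaged out. The two mixture laws of the sample are therefore within $1/20$ in total variation. The target does not depend on $s$, so the minimax risk is at least half the distance between the two targets.

Let $\mathbf 1_k$ be the indicator vector of the first $k$ coordinates, and put $\mu=\mathbf 1_k'\theta$.

**The term $\sqrt k\,g_n^2$.** Observe $(z,v)$ with $v\in\{\pm1\}$, and let $g_0(z)=\mathbb E[v|z]$. The hypotheses are $g_0=0$ and $g_0=g_ns$. Take the convex loss

$$\ell=\tfrac12\|\theta\|_2^2-(2av-a^2)\mu.$$

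Then $\theta_0=\mathbb E[g_0^2]\mathbf 1_k$, a quadratic functional as in [2]. The derivative $\partial_a\nabla_\theta\ell=-2(v-a)\mathbf 1_k$ has conditional mean zero at $a=g_0(z)$, which gives orthogonality. The bounds (3) hold with $H=4$, and Assumptions 4–6 are immediate. The targets are $\sqrt k\,g_n^2$ apart. This completes (a).

**The term $\sqrt k\,g_n$.** Observe $(z,v,x,y)$ with $v,x,y\in\{\pm1\}$. Under hypothesis $\sigma\in\{\pm1\}$, let the conditional density of $(v,x,y)$ given $z$, relative to the uniform law, be

$$1+s(z)\big(g_nv+x/3+\sigma y/3\big).$$

It is non-negative because $g_n\le1/3$. We have $g_0(z)=\mathbb E[v|z]=g_ns(z)$, $\mathbb E[x|z]=s(z)/3$ and $\mathbb E[y|z]=\sigma s(z)/3$. Take

$$\ell=\frac12\|\theta\|_2^2+\Big(\frac{3ax}{g_n}-1\Big)\frac{\mu^2}{2k}-\frac32ay\mu.$$

Then $L_D(\theta,g_0)=\frac12\|\theta\|_2^2-\sigma g_n\mu/2$. So Assumption 5 holds with $\theta_0=\sigma g_n\mathbf 1_k/2$. Moreover,

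$$\nabla_\theta\ell(w,\theta_0,a)=\tfrac32a(\sigma x-y)\mathbf 1_k.$$

This has conditional mean zero given $z$ for every $a$, and it satisfies (3).

Since $Kg_n\ge4$, the Hessian entries are bounded by $1+3/(kg_n)\le1+3H/4\le H$. Their derivatives in $a$ are bounded by $3H/4$. Thus Assumption 4 holds on $\mathbb R^p$. The targets are $\sqrt k\,g_n$ apart, which proves (b). □

### B.4 Proof of Theorem 7(c)

We construct a loss, with no nuisance, whose population gradient at each wrong candidate does not depend on the true parameter.

Let $m=\lfloor c_1k^2\epsilon^2\rfloor$, where $c_1\le1$ is a small universal constant. If $m=0$, then $k\epsilon<c_1^{-1/2}$ and (a) implies the claim. Otherwise $m\ge c_1k^2\epsilon^2/2$. The hypothesis $k^{3/2}\epsilon^2\le1$ gives $m\le k$ and $m\epsilon\le1$.

Take $V\subset\mathbb R^{mN}$ from B.3, and put $\beta=\sqrt m\,\epsilon/10$. In this proof $\|\cdot\|$ is the Euclidean norm and all constants are universal. The functions below have locally Lipschitz gradients, so it suffices to bound their Hessians almost everywhere.

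**Step 1: convex population losses.** For $u\in V$ define

$$e_u(x)=u'x-0.9\|x\|,\qquad r_u(x)=\|x\|^2-\tfrac12\big(e_u(x)_+\big)^2,\qquad\mathcal C_u=\{x:e_u(x)>0\}.$$

Distinct elements of $V$ are at least $60^\circ$ apart, and $\arccos(0.9)<30^\circ$. Thus the cones $\mathcal C_u$ are disjoint.

On $\mathcal C_u$ we have $\|\nabla e_u\|^2\le0.19$, $e_u\le0.1\|x\|$ and $\|\nabla^2e_u\|_{\rm op}\le0.9/\|x\|$. Consequently,

$$I\preceq\nabla^2r_u\preceq3I,\qquad0.995\|x\|^2\le r_u(x)\le\|x\|^2,\qquad r_u(u)=0.995.$$

Fix two smooth functions on $\mathbb R$:

- $\omega$ is convex and non-decreasing, with $\omega=0$ on $(-\infty,0.996]$ and $\omega'=1$ on $[0.997,\infty)$.
- $\psi$ equals $1$ on $(-\infty,0.998]$ and $0$ on $[0.999,\infty)$.

For a constant $B$, put

$$F_u(x)=B\,\omega(r_u(x))-\psi(r_u(x))\,u'x.$$

The first term is convex. Outside the shell $0.998\le r_u\le0.999$, the second term is locally linear. On the shell, the Hessian of the first term is at least $BI$, while that of the second has universally bounded operator norm. We can therefore fix a universal $B$ for which every $F_u$ is convex. Near $u$ we have $F_u(x)=-u'x$, so $\nabla F_u(u)=-u$.

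Define

$$F_*(x)=B\,\omega(\|x\|^2),\qquad f_u(x)=F_u(x)-F_*(x)+\psi(\|x\|^2)\,u'x.$$

The Hessians of $F_*$ and $f_u$ have universally bounded operator norm, and $f_u$ vanishes outside $\mathcal C_u$.

**Step 2: noisy observations of $F_u$.** Let $w=(z,\zeta)\in\{\pm1\}^{mN}\times\{\pm1\}^V$. Let $D_u$ have density

$$(1+\beta u'z)(1+\beta\zeta_u)$$

relative to the uniform law. This is a density because $\beta\le\beta\sqrt m=m\epsilon/10\le1$. Each factor has $\chi^2$ divergence $\beta^2$ from the uniform law. The Kullback–Leibler divergence is thus at most $2\beta^2$, and (20) holds.

With $\mathrm i=\sqrt{-1}$, take the imaginary part of a Riesz product:

$$Z(z,x)=\operatorname{Im}\prod_j(1+\mathrm i\,z_jx_j).$$

Expanding the product shows that $\mathbb E_{D_u}Z(z,x)=\beta u'x$. The product over any subset of the indices has modulus at most $e^{\|x\|^2/2}$. Hence $Z$ and its first and second partial derivatives are bounded by $\sqrt e$ on the unit ball. Set

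$$\Phi(w,x)=F_*(x)+\frac1\beta\Big[\sum_{v\in V}\zeta_vf_v(x)-\psi(\|x\|^2)Z(z,x)\Big].$$

Since $\mathbb E_{D_u}\zeta_v=\beta\mathbf 1\{v=u\}$, we have $\mathbb E_{D_u}\Phi(w,x)=F_u(x)$. The cones are disjoint, and $\psi(\|x\|^2)$ vanishes outside the unit ball. It follows that the Hessian entries of $\Phi(w,\cdot)$ are bounded by $C/\beta$.

Near $x=u$, the term containing $Z$ vanishes, as does $f_v$ for every $v\ne u$. Also $\nabla F_*(u)=2Bu$ and $\nabla f_u(u)=-(1+2B)u$. Thus, for every $w$,

$$u+\nabla_x\Phi(w,u)=(1+2B)(1-\zeta_u/\beta)\,u.\tag{21}$$

**Step 3: embedding in $\mathbb R^p$.** Let $b=\lfloor k/m\rfloor\ge k/(2m)$. Choose $mN$ disjoint blocks of $b$ coordinates, which is possible because $bmN\le p$. Let $\mu(\theta)\in\mathbb R^{mN}$ be the vector of block sums. Put

$$A=\frac{b\beta\sqrt m}{1+2B},\qquad\ell(w,\theta)=\frac12\|\theta\|^2+\frac{A^2}b\,\Phi\big(w,\mu(\theta)/A\big).$$

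Let $\theta_u$ equal $Au_j/b$ on block $j$ and zero outside the blocks. It has $mb\le k$ non-zero entries, and $\mu(\theta_u)=Au$. We check the assumptions under $D_u$.

*Curvature.* The population loss is $\frac12\|\theta\|^2$ plus a convex function. Its gradient vanishes at $\theta_u$ because $\nabla F_u(u)=-u$. So Assumptions 2 and 5 hold with $\theta_0=\theta_u$.

*Bounded gradient.* By (21),

$$\|\nabla_\theta\ell(w,\theta_u)\|_\infty\le\frac Ab\cdot\frac{2(1+2B)}{\beta\sqrt m}=2.$$

*Smoothness.* The map $\mu$ does not increase $\ell_1$ norms, so $\ell(w,\cdot)$ is smooth with constant

$$1+\frac C{b\beta}\le1+\frac{20C\sqrt m}{k\epsilon}\le1+20C\sqrt{c_1}.$$

This is at most $4\le H$ when $c_1$ is small.

Every $D_u$ is therefore an instance of one problem. For distinct $u,\tilde u\in V$,

$$\|\theta_u-\theta_{\tilde u}\|=\frac A{\sqrt b}\|u-\tilde u\|\ge\frac{\beta\sqrt{bm}}{1+2B}\ge c\sqrt{km}\,\epsilon\ge c'k^{3/2}\epsilon^2.$$

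An estimator with error below half this distance would recover $u$. By (20), it must fail with probability at least $1/2$ for some $u$. This proves (c). □
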